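# MINIMUM ASYMPTOTIC INTEGRATED MEAN SQUARE ERROR OF LEAST SQUARES AND LINEAR UNBIASED SPLINES OVER ALL DESIGNS

Claude

*Autonomous unpublished manuscript*

A response function with a nonzero, square integrable $d$th derivative, $d\ge2$, is estimated from $n$ uncorrelated observations of variance $\sigma^2$ by a spline of order $d$. Agarwal and Studden (1980) found and minimized the asymptotic integrated mean square error (IMSE) of the least squares estimator for designs that are evenly spread between neighboring knots. We extend their formula to stable designs with a local pattern, and show that their minimum can be lowered for every $d\ge 2$.

(i) For knots at the quantiles of a fixed continuous positive density, the minimum over all designs and all linear estimators unbiased on the spline space is their value with $\sigma^2$ replaced by $v_d\sigma^2$, where $v_d<1$ is explicit. Least squares suffices when $d$ is odd.

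(ii) With the knots also unrestricted, the minimum has the same form, both for least squares and for the linear unbiased class. The two constants lie in $(0,1)$, depend only on $d$, and are given by variational formulas. For linear splines the second is $2/3$.

## 1. Introduction

Consider observations
$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in[0,1]$ and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. The $x_i$ need not be distinct. The design $\mu$ is the measure giving mass $1/n$ to each of them. We fix $d\ge2$ and write $W$ for the class of $g$ with $g^{(d-1)}$ absolutely continuous and $u=g^{(d)}\in L_2[0,1]$.

Let $S$ be a space of splines of order $d$, with basis vector $N(x)$. A linear estimator $\hat g(x)=N'(x)Gy$ will be called *unbiased* if $E\hat g=g$ whenever $g\in S$. This means $GF'=I$, where $F=(N(x_1),\dots,N(x_n))$. For a measure $\lambda$ with continuous positive density $f$, the criterion is
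$$\mathrm{IMSE}=V+B=\int\operatorname{Var}\hat g\,d\lambda+\int(g-E\hat g)^2\,d\lambda .$$
Put $M(\mu)=\int NN'\,d\mu$. Only measures for which this matrix is nonsingular are considered. Let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$ and $P_\mu$ the orthogonal projection onto $S$. The subscript is dropped for Lebesgue measure. The least squares estimator (LSE) has
$$V=(\sigma^2/n)\operatorname{tr}M^{-1}(\mu)M(\lambda),\qquad B=\|g-P_\mu g\|_\lambda^2. \tag{1.1}$$

Agarwal and Studden (1980) take $g\in C^d$, and divide $[0,1]$ into $k$ knot intervals of equal probability under a continuous positive density $p$. They require the distribution function $H_n$ of the design to satisfy
$$\sup_x|H_n(x)-H(x)|=o(1/k), \tag{1.2}$$
where $H$ has a continuous positive density $h$. Their Theorem 3.1 states that
$$V\approx\frac{k\sigma^2}{n}\int\frac{fp}{h},\qquad B\approx\frac{b}{k^{2d}}\int\frac{u^2f}{p^{2d}},\qquad b=\frac{|B_{2d}|}{(2d)!}. \tag{1.3}$$
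Here $B_{2d}$ is a Bernoulli number, and $\approx$ means that the ratio tends to one. The best $h$ is proportional to $(fp)^{1/2}$. To describe the remaining minimization, set
$$X(p)=\Big(\int (fp)^{1/2}\Big)^2,\qquad Z(p)=\int\frac{u^2f}{p^{2d}},\qquad \Gamma=\int(f^{2d+1}u^2)^{1/(4d+1)},$$
and, when $\Gamma>0$,
$$R_n(c,p)=\min_{k>0}\Big\{\frac{ck\sigma^2}{n}X(p)+\frac{b}{k^{2d}}Z(p)\Big\}, \tag{1.4}$$
$$R_n(c)=\inf_pR_n(c,p)=(2d+1)\,(b\,\Gamma^{4d+1})^{1/(2d+1)}\Big(\frac{c\sigma^2}{2dn}\Big)^{2d/(2d+1)}. \tag{1.5}$$
The optimum in their Theorem 3.2 is $R_n(1)$. A procedure with IMSE $R_n(c)$ needs only the fraction $c$ of the observations for the same accuracy.

Later work has extended (1.3) in several directions. Zhou, Shen and Wolfe (1998) obtained pointwise expansions under (1.2). Huang (2003) treated random designs whose density is bounded above and below. Cattaneo, Farrell and Feng (2020) gave IMSE expansions for general local bases in several variables, assuming quasi-uniform partitions, a continuous positive design density and a Hölder continuous highest derivative.

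These assumptions exclude designs that select particular positions between the knots. For a fixed spline model such designs are known to be the good ones; see Studden and VanArman (1969), Kaishev (1989) and, for bias criteria, Dette and Melas (2008). The noiseless problem with unrestricted knots was solved by Barrow and Smith (1978). To our knowledge, the asymptotic minimum of $V+B$ over all designs has not been found.

Section 3 extends (1.3) and minimizes the IMSE of the LSE. Section 4 minimizes over the design, the knots and the linear unbiased estimator together. Numerical values are given in Section 5, and all proofs in Section 6. As in Agarwal and Studden's theorem, the best knots and design depend on $g$ and $\sigma^2$. We do not study their estimation from data.

## 2. Splines and cardinal splines

A *spline space* on a bounded interval may have any finite number of interior knots, each of multiplicity at most $d$. Splines are right continuous, and left continuous at the right end point. The intervals between distinct knots are $I_j=[\xi_j,\xi_{j+1})$, with lengths $\delta_j$. Measures are always restricted to subintervals in this half open form.

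The normalized $B$-splines $N_i$ are formed with $d$-fold knots at the end points. They are nonnegative and sum to one, and each lives on at most $d$ knot intervals. For a constant $C_d$ depending only on $d$ (de Boor (1973)),
$$C_d^{-1}\sum c_i^2\,|\operatorname{supp}N_i|\le\Big\|\sum c_iN_i\Big\|^2\le\sum c_i^2\,|\operatorname{supp}N_i|. \tag{2.1}$$
Let $S^0$ be the span of the $B$-splines that have neither end point as a knot. Its codimension in $S$ is at most $2d$. For a subinterval $J$, extension by zero gives $(S|_J)^0\subset S^0$.

The knots are called RS($p$) if they are simple and $\int_0^{\xi_j}p=j/k$ for $j=0,\dots,k$. Throughout, $p$ is a continuous, strictly positive probability density. Thus $k\delta_jp(\xi_j)\to1$ uniformly in $j$.

Let $Q$ be the $B$-spline with knots $0,1,\dots,d$, and let
$$\Phi(t,\theta)=\sum_{a\in\mathbb Z}Q(t-a)e^{ia\theta}.$$
Put $\tau=0$ for even $d$ and $\tau=1/2$ for odd $d$. We shall use two known facts: for all real $t$ and $|\theta|\le\pi$,
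$$\Phi(\tau,\theta)\ne0,\qquad|\Phi(t,\theta)|\le|\Phi(\tau,\theta)|. \tag{2.2}$$
The first is the solvability of cardinal spline interpolation (Schoenberg (1973)). The second says that the cardinal interpolant to a complex exponential has modulus at most one (de Boor (1976)).

Let $\psi$ be the function of period one that equals $B_d(t)/d!$ on $[0,1]$, where $B_d(t)$ is the Bernoulli polynomial. It is continuous, with $\int_0^1\psi=0$ and $\int_0^1\psi^2=b$. For odd $d$ we have $\psi(\tau)=0$.

A *pattern* is a probability measure $\nu$ on $[0,1)$. Let $\nu_0$ be the uniform pattern and $\nu_*$ the unit mass at $\tau$. Define
$$m_\nu(\theta)=\int|\Phi(t,\theta)|^2d\nu(t),\qquad v(\nu)=\Big\langle\frac{m_0}{m_\nu}\Big\rangle,\qquad\beta(\nu)=\int\psi\,d\nu .$$
Here $\langle\cdot\rangle$ is the average over $\theta\in[-\pi,\pi]$, and $m_0,m_*$ correspond to $\nu_0,\nu_*$. For equally spaced observations, functions of the type $m_\nu$ appear in Schwarz and Krivobokova (2016). Our explicit constant is
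$$v_d=v(\nu_*)=\langle m_0/m_*\rangle . \tag{2.3}$$
By (2.2), $m_0\le m_*$. The real function $\Phi(\cdot,\pi)$ changes sign, so $m_0(\pi)<m_*(\pi)$. Hence $v_d<1$.

Two further constants are needed for unrestricted knots. Put $q(x)=x^d/d!$ and $T(S,\mu)=\operatorname{tr}M^{-1}(\mu)M(dx)$, and define
$$\kappa_d=\inf T(S,\nu)\Big\{\frac{\|q-Pq\|^2}{b}\Big\}^{1/(2d)},\qquad \ell_d=\inf T(S,\nu)\Big\{\frac{\|q-P_\nu q\|^2}{b}\Big\}^{1/(2d)}. \tag{2.4}$$
Both infima run over all spline spaces $S$ on $[0,1]$ and all probability measures $\nu$ on $[0,1)$ with $M(\nu)$ nonsingular. They depend only on $d$, and $\kappa_d\le\ell_d$.

## 3. Asymptotic value and minimum of IMSE for LSE

A sequence of spline spaces $S_k$ and measures $\mu_k$ is *stable* if there are positive constants $c,C$ such that, for large $k$, all $j$ and all $s\in S_k$,
$$c/k\le\delta_j\le C/k,\qquad\mu_k(\bar I_j)\le C/k,\qquad\|s\|_{\mu_k}\ge c\|s\|. \tag{3.1}$$
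For RS($p$) knots, let $j=j(x)$ be the index with $x\in I_j$. We say that $\mu_k$ has *density $h(x)$ and pattern $\nu_x$ at $x$* if, for every continuous $\varphi$ of compact support,
$$\frac1{\delta_j}\int\varphi\Big(\frac{z-\xi_j}{\delta_j}\Big)d\mu_k(z)\to h(x)\int\sum_{a\in\mathbb Z}\varphi(t+a)\,d\nu_x(t). \tag{3.2}$$
No continuity in $x$ is required.

**THEOREM 3.1.** *Let $g\in W$ and let the knots be* RS($p$). *Suppose that the designs $\mu_k$, of sizes $n=n_k$, are stable and satisfy* (3.2) *for almost every $x$. Then, for the LSE, as $k\to\infty$,*

(A) $\displaystyle\frac{nV}{k\sigma^2}\to\int v(\nu_x)\,\frac{f(x)p(x)}{h(x)}\,dx$,

(B) $\displaystyle k^{2d}B\to\int\{b+\beta^2(\nu_x)\}\,\frac{u^2(x)f(x)}{p^{2d}(x)}\,dx$.

REMARK 3.1. Condition (1.2) implies the hypotheses with $\nu_x=\nu_0$ (Lemma 6.3), and then $v=1$ and $\beta=0$. So the theorem contains (1.3). It also shows that (1.3) holds with the same constant for every fixed $g\in W$ with $\Gamma>0$. Agarwal and Studden (1980, Remark 3.3) had expected the constant to change.

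The theorem suggests observing at the knots for even $d$ and midway between them for odd $d$. The next result shows that no design, with or without a pattern, has an asymptotically smaller variance constant.

**THEOREM 3.2.** *If the knots are* RS($p$), *then as $k\to\infty$*
$$\inf_\mu\operatorname{tr}M^{-1}(\mu)M(\lambda)\approx v_d\,k\,X(p),$$
*where the infimum is over all probability measures on $[0,1]$.*

**THEOREM 3.3.** *Let $g\in W$ with $\Gamma>0$, let the LSE be used, and let $n\to\infty$.*

(A) *Suppose that $d$ is odd and the knots are* RS($p$) *for a fixed $p$. The infimum of the IMSE over all $k$ and all designs of size $n$ is $\approx R_n(v_d,p)$.*

(B) *For every $d\ge2$, the infimum of the IMSE over all spline spaces and all designs of size $n$ is $\approx R_n(\ell_d)$. Moreover $0<\ell_d<1$, and $\ell_d\le v_d$ for odd $d$.*

Thus $R_n(1)$, which is the minimum of (1.3), exceeds the minimum IMSE of least squares by a fixed factor for every $d\ge2$.

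## 4. Asymptotic minimum of IMSE using a bias minimizing estimator

For even $d$ the pattern $\nu_*$ increases the bias of the LSE, since $\psi(0)\ne0$. This increase can be removed at a negligible cost in variance. The aim of first minimizing bias and then variance goes back to Karson, Manson and Hader (1969). The correction below is of plug-in type, as is one of those in Cattaneo, Farrell and Feng (2020). It is built so that the estimator stays in $S$ and remains exactly unbiased.

Start with a stable design $\mu$ of size $n$, and put $\eta_j=\delta_j/(d+2)$. At each of the points $\xi_j+i\eta_j$, $i=1,\dots,d+1$, take $n_1=\lceil nk^{-5/4}\rceil$ further observations. Let $D_j$ be $\eta_j^{-d}$ times the $d$th difference of the resulting $d+1$ means.

Group the knot intervals into consecutive blocks, each with between $\lceil k^{1/2}\rceil$ and $2\lceil k^{1/2}\rceil$ members. On each block let $\tilde u$ be the average of its $D_j$. Let $\tilde g$ be a $d$-fold integral of $\tilde u$, and define
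$$\hat g=\hat g_{\rm LSE}+(P_\lambda-P_\mu)\tilde g. \tag{4.1}$$
The LSE here uses only the original $n$ observations.

**THEOREM 4.1.** *Let $g\in W$, let the spaces and designs be stable, and let $k\to\infty$ with $k/n\to0$. The estimator* (4.1) *is linear and unbiased, uses $n+o(n)$ observations, and satisfies*

(A) $V=(\sigma^2/n)\operatorname{tr}M^{-1}(\mu)M(\lambda)+o(k/n)$,

(B) $B=\|g-P_\lambda g\|_\lambda^2+o(k^{-2d})$.

It therefore combines the variance of the LSE with the least bias possible in $S$. This leads to the minimum over all three variables.

**THEOREM 4.2.** *Let $g\in W$ with $\Gamma>0$, let $d\ge2$, and let $n\to\infty$.*

(A) *Suppose that the knots are* RS($p$) *for a fixed $p$. The infimum of the IMSE over all $k$, all designs of size $n$ and all linear unbiased estimators is $\approx R_n(v_d,p)$.*

(B) *The infimum of the IMSE over all spline spaces, all designs of size $n$ and all linear unbiased estimators is $\approx R_n(\kappa_d)$. Moreover $0<\kappa_d\le v_d<1$, and $\kappa_2=v_2=2/3$.*

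REMARK 4.1. The infima in Theorems 3.3B and 4.2B do not change if only simple knots are allowed. Fix the design, and replace a knot $\xi$ of multiplicity $l$ by $\xi,\xi-\epsilon,\dots,\xi-(l-1)\epsilon$. As $\epsilon\to0$, the divided differences of $(x-\cdot)_+^{d-1}$ at these points converge boundedly, at every $x$, to nonzero multiples of $(x-\xi)_+^{d-1-i}$, $0\le i<l$. Hence the IMSE of the LSE converges. The same holds for an unbiased estimator when $G$ is replaced by $(GF_\epsilon')^{-1}G$.

REMARK 4.2. Some restriction on the estimator is needed, since otherwise one could take $\hat g=P_\lambda g$. For independent normal errors, unbiasedness may be replaced by a maximum over the functions $g+s$, $s\in S$. Least squares is minimax in the normal linear model, so any estimator with values in $S$ has maximum IMSE at least
$$(\sigma^2/n)\operatorname{tr}M^{-1}(\mu)M(\lambda)+\|g-P_\lambda g\|^2_\lambda.$$
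The lower bounds in Theorem 4.2 are proved for this quantity.

REMARK 4.3. We have not evaluated $\ell_d$, and we do not know whether $\kappa_d=v_d$ for $d\ge3$.

## 5. An example

Write $z=\cos\theta$. The function $m_0$ is the Fourier series of the values at the integers of the centered $B$-spline of order $2d$. Elementary integration in (2.3) gives the following table.

| $d$ | $m_0$ | $m_*$ | $v_d$ | $R_n(v_d)/R_n(1)$ |
|---|---|---|---|---|
| 2 | $(2+z)/3$ | $1$ | $2/3$ | 0.723 |
| 3 | $(16+13z+z^2)/30$ | $(3+z)^2/16$ | $(16+7\sqrt2)/30$ | 0.882 |
| 4 | $(272+297z+60z^2+z^3)/630$ | $(2+z)^2/9$ | $(56+3\sqrt3)/70$ | 0.887 |

Consider linear splines, the case also studied in Agarwal and Studden (1978). Here $b=1/720$. With a constant pattern $\nu$ and the best $h$ and $k$, Theorem 3.1 gives the LSE an IMSE of $R_n(c(\nu),p)$, where for general $d$
$$c(\nu)=v(\nu)\{1+\beta^2(\nu)/b\}^{1/(2d)}. \tag{5.1}$$
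Observing only at the knots gives $c=(2/3)6^{1/4}=1.043$, which is worse than an evenly spread design. The pattern $\frac34\nu_0+\frac14\nu_*$ has $m_\nu=(3+z)/4$, $v=(4-\sqrt2)/3$ and $\beta=1/48$. Hence $\ell_2<0.923$.

The estimator (4.1), with nearly all observations at the knots, approaches $c=2/3$ and so saves one third of the observations. For $g(x)=x^2/2$ and $f\equiv1$, the IMSE falls from $0.442(\sigma^2/n)^{4/5}$ to $0.320(\sigma^2/n)^{4/5}$. By Theorem 4.2B, no choice of knots, design and linear unbiased estimator is asymptotically better.

## 6. Proofs of theorems

We begin with four lemmas. The letter $C$ denotes a constant whose value may change.

If $\phi_i$ is a $\mu$-orthonormal basis of $S$, then
$$N'(x)M^{-1}(\mu)N(x)=\sum\phi_i^2(x)=\sup_{0\ne s\in S}s^2(x)/\|s\|_\mu^2. \tag{6.1}$$
Consequently $T(S,\mu)$ and the trace in (1.1) increase with $S$ and decrease with $\mu$. Part (b) of the first lemma is the usual dual bound of optimal design theory (compare Fedorov (1972)).

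**LEMMA 6.1.** *Let $S$ be a spline space and $\mu$ a finite measure on an interval $J$.*

(a) *If $\mu\ge\eta\,dx$ with $\eta>0$, then $T(S,\mu)\le T(S^0,\mu)+2d/\eta$.*

(b) *For a positive definite matrix $M$ and any square matrix $Y$,*
$$(\operatorname{tr}YM)^2\le\mu(J)\,\operatorname{tr}\{M^{-1}(\mu)M\}\,\sup_xN'(x)YMY'N(x).$$

(c) *There are $c_1,c_2>0$, depending only on $d$, such that*
$$\mu(J)T(S,\mu)\ge c_1\Big(\sum\delta_j^{1/2}\Big)^2,\qquad\|q-Pq\|^2\ge c_2\sum\delta_j^{2d+1}.$$
*For $d=2$ one may take $c_1=2/3$ and $c_2=b$.*

PROOF. For (a), extend a $\mu$-orthonormal basis of $S^0$ to one of $S$. At most $2d$ functions are added, and each has $\|\phi_i\|^2\le1/\eta$.

For (b), apply the Schwarz inequality to the matrices $M^{1/2}(\mu)YM^{1/2}$ and $M^{-1/2}(\mu)M^{1/2}$. The squared Euclidean norm of the first is $\int N'YMY'N\,d\mu$.

For (c), take $M=M(dx)$ and $Y=\operatorname{diag}(1/\|N_i\|)$. Then $N'(x)YMY'N(x)$ is the squared norm of a convex combination of the unit vectors $N_i/\|N_i\|$, so it is at most one. By (b),
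$$\{\mu(J)T(S,\mu)\}^{1/2}\ge\sum_i\|N_i\|\ge d^{-1/2}\sum_j\sum_i\|N_i\|_{L_2(I_j)}.$$
The inner sum is at least $\delta_j^{1/2}$, and equals $2(\delta_j/3)^{1/2}$ when $d=2$. The second inequality of (c) follows by approximating $q$ on each $I_j$ separately by a polynomial of degree less than $d$. For $d=2$ the error on $[0,1]$ is $\psi$. □

**LEMMA 6.2.** *Under* (3.1), *$\|\phi-P_{\mu_k}\phi\|\le Ck^{-d}\|\phi^{(d)}\|$ for all $\phi\in W$.*

PROOF. We use a quasi-interpolant, that is, a linear map into $S_k$ which is local, uniformly bounded in the supremum norm, and exact for polynomials of degree less than $d$ (de Boor (1973, 1978)). With Taylor's formula it gives an $s\in S_k$ such that
$$\sup_{\bar I_j}|\phi-s|^2\le Ck^{1-2d}\int_{I_j^*}(\phi^{(d)})^2,$$
where $I_j^*$ is the union of the $I_l$ with $|l-j|\le d$. Summing over $j$, both $\|\phi-s\|$ and $\|\phi-s\|_{\mu_k}$ are at most $Ck^{-d}\|\phi^{(d)}\|$. Finally, $\|P_{\mu_k}(\phi-s)\|\le C\|\phi-s\|_{\mu_k}$ by (3.1). □

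**LEMMA 6.3.** *Let the knots be* RS($p$), *let $h$ be a continuous positive probability density, and let $\nu\ge\epsilon\nu_0$ be a pattern, with $\epsilon>0$. Let $\bar\mu_k$ place on each $I_j$ an affine copy of $\nu$ with mass $\int_{I_j}h$. If the distribution functions of the probability measures $\mu_k$ and $\bar\mu_k$ differ uniformly by $o(1/k)$, then $\mu_k$ is stable and has density $h$ and pattern $\nu$ on $(0,1)$. Such designs of size $n$ exist whenever $k/n\to0$.*

PROOF. Both properties are immediate for $\bar\mu_k$, and the bound on $\mu_k(\bar I_j)$ follows. Integration by parts and Markov's inequality $\|s'\|\le Ck\|s\|$ give
$$\Big|\int s^2\,d(\mu_k-\bar\mu_k)\Big|\le o(1/k)\,\|s\|\,\|s'\|=o(1)\|s\|^2 .$$
This proves stability. Integration by parts also gives (3.2) for smooth $\varphi$, and uniform approximation gives it for continuous $\varphi$. The design formed by the $i/n$ quantiles of $\bar\mu_k$ has discrepancy at most $1/n$. □

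When $\nu=\nu_0$, the distribution function of $\bar\mu_k$ is within $o(1/k)$ of $H$. So the lemma covers (1.2).

**LEMMA 6.4.** *$\inf_pX^{2d}(p)Z(p)=\Gamma^{4d+1}$, and* (1.5) *holds.*

PROOF. Hölder's inequality gives $X^{2d}Z\ge\Gamma^{4d+1}$. The product does not change when $p$ is multiplied by a constant, so we may ignore normalization. Put $p_*=(fu^4)^{1/(4d+1)}\in L_1$. Approximate $p_*+\epsilon$, in $L_1$ and almost everywhere, by continuous functions bounded below by $\epsilon$. Then $X$ and $Z$ converge to $X(p_*+\epsilon)$ and $Z(p_*+\epsilon)\le\Gamma$. Also $X(p_*+\epsilon)\to\Gamma^2$ as $\epsilon\to0$. Formula (1.5) now follows from
$$V+B\ge(2d+1)\{(V/2d)^{2d}B\}^{1/(2d+1)}, \tag{6.2}$$
which holds for all nonnegative $V,B$, with equality when $V=2dB$. □

**PROOF OF THEOREM 3.1A.** The method is that of Kac, Murdock and Szegő (1953). Number the $B$-splines from $1-d$ to $k-1$, so that the support of $N_j$ begins at $\xi_j$ for $j\ge0$. For $j=j(x)$ and a fixed integer $a$,
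$$N_{j+a}(\xi_j+\delta_jt)\to Q(t-a), \tag{6.3}$$
uniformly in $t$ and for $x$ in compact subsets of $(0,1)$.

Put $A_k=kM(\mu_k)$ and $\Lambda_k=kM(\lambda)$. These are band matrices. By (2.1) and (3.1), their eigenvalues lie in a fixed compact interval $\mathcal K\subset(0,\infty)$.

By (3.2) and (6.3), for almost every $x$ the entries $(A_k)_{j+a,j+a'}$ converge to those of the Toeplitz matrix with symbol $h(x)m_{\nu_x}(\theta)/p(x)$. All finite sections of that matrix have their eigenvalues in $\mathcal K$, so the symbol takes its values in $\mathcal K$. Since $m_\nu(0)=1$, it follows that $h$, $1/h$ and $v(\nu_x)$ are essentially bounded. The corresponding symbol for $\Lambda_k$ is $fm_0/p$.

Let $\pi$ be a polynomial. A diagonal entry of $\pi(A_k)\Lambda_k$ is bounded, and involves only a bounded number of neighboring entries. As $\int_{I_j}p=1/k$, bounded convergence gives
$$\frac1k\operatorname{tr}\pi(A_k)\Lambda_k=\int(\pi(A_k)\Lambda_k)_{j(x),j(x)}\,p(x)\,dx+O(1/k)\to\int\big\langle\pi(hm_{\nu_x}/p)\,m_0\big\rangle f\,dx .$$
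Letting $\pi$ approach the reciprocal function uniformly on $\mathcal K$ proves (A). □

**PROOF OF THEOREM 3.1B.** By Lemma 6.2, $k^dB^{1/2}$ is a seminorm in $g$ bounded by $C\|u\|$. So is the square root of the proposed limit. It therefore suffices to treat $g\in C^d$.

Put $w=u/p^d$, and let $\psi_k(x)=\psi((x-\xi_j)/\delta_j)$ on $I_j$. For $g\in C^d$ and RS($p$) knots, Barrow and Smith (1979) construct $s_k\in S_k$ with
$$\sup_x|k^d(g-s_k)-w\psi_k|\to0 .$$
This is Lemma 6.8 of Agarwal and Studden (1980). By stability,
$$k^d(g-P_{\mu_k}g)=w\psi_k-P_{\mu_k}(w\psi_k)+o(1)\quad\text{in }L_2. \tag{6.4}$$

Write $\beta(x)=\beta(\nu_x)$. This function is bounded, and it is measurable by (3.2). Let $z_k$ be the spline whose $i$th coefficient is the mean of $w\beta$ over $\operatorname{supp}N_i$. At a Lebesgue point $x$ of $w\beta$, the coefficient numbered $j(x)+a$ tends to $w(x)\beta(x)$ for each fixed $a$. Hence $z_k\to w\beta$ in $L_2$.

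The numbers $\gamma_i=k\int(w\psi_k-z_k)N_i\,d\mu_k$ are uniformly bounded. By (3.2), (6.3) and $\sum_aQ(t+a)=1$, for almost every $x$,
$$\gamma_{j(x)}\to\frac{h(x)w(x)}{p(x)}\int\{\psi(t)-\beta(x)\}\,d\nu_x(t)=0 .$$
Thus $k^{-1}\sum\gamma_i^2\to0$. The coefficient vector of $P_{\mu_k}(w\psi_k)-z_k$ is $A_k^{-1}\gamma$, so by (2.1) this spline tends to zero in $L_2$.

The right side of (6.4) is therefore $w(\psi_k-\beta)+o(1)$. The bounded functions $\psi_k$ and $\psi_k^2$ have means $0$ and $b$ on every knot interval, so they converge weakly to these constants. Expanding the square proves (B). □

Neither proof requires $\mu_k$ to be a design. Taking $\mu_k=\lambda$ gives, for RS($p$) knots and $g\in W$,
$$k^{2d}\|g-P_\lambda g\|_\lambda^2\to bZ(p). \tag{6.5}$$

**PROOF OF THEOREM 3.2.** For $0<\epsilon<1$ put $\nu^\epsilon=(1-\epsilon)\nu_*+\epsilon\nu_0$. Convexity of the reciprocal gives
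$$v(\nu^\epsilon)\le(1-\epsilon)v_d+\epsilon. \tag{6.6}$$
Lemma 6.3 and Theorem 3.1A, with this pattern and $h\propto(fp)^{1/2}$, give the upper bound.

For the lower bound, let $\chi$ be continuous with compact support in $(0,1)$ and $0\le\chi\le(p/f)^{1/2}$. Let $y(\theta)=\sum y_le^{il\theta}$ be a nonzero real even trigonometric polynomial. Define $Y_{il}=\chi(\xi_i)y_{i-l}$ for $i\ge0$, and let the other rows of $Y$ vanish. Since $\Lambda_k$ has local symbol $fm_0/p$,
$$\operatorname{tr}YM(\lambda)\to\langle ym_0\rangle\int\chi f .$$

Now let $x=\xi_j+\delta_jt$ with $0\le t\le1$. The vector $Y'N(x)$ is supported on a bounded number of indices near $j$. By (6.3), its entries differ by $o(1)$ from the Fourier coefficients of $\chi(x)y(\theta)\Phi(t,\theta)$, shifted by $j$. Hence, uniformly in $x$,
$$kN'(x)YM(\lambda)Y'N(x)=\frac{\chi^2(x)f(x)}{p(x)}\big\langle y^2m_0|\Phi(t,\cdot)|^2\big\rangle+o(1)\le\langle y^2m_0m_*\rangle+o(1),$$
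where the last step uses (2.2). The matrix $Y$ does not depend on the design. So Lemma 6.1(b) yields
$$\liminf_{k\to\infty}\frac1k\inf_\mu\operatorname{tr}M^{-1}(\mu)M(\lambda)\ge\frac{\langle ym_0\rangle^2}{\langle y^2m_0m_*\rangle}\Big(\int\chi f\Big)^2 .$$
Let $y\to1/m_*$ uniformly and $\chi\uparrow(p/f)^{1/2}$ on $(0,1)$. The right side tends to $v_dX(p)$. □

**PROOF OF THEOREM 4.1.** The number of further observations is $O(nk^{-1/4}+k)=o(n)$. If $g\in S$, then $g$ is a polynomial of degree less than $d$ on each $I_j$, so $ED_j=0$. Thus (4.1) is unbiased.

Lemma 6.2, applied to $\mu$ and to $\lambda$, gives
$$\|(P_\lambda-P_\mu)\phi\|_\lambda\le Ck^{-d}\|\phi^{(d)}\|,\qquad\phi\in W. \tag{6.7}$$
The $D_j$ are uncorrelated, with variances at most $Ck^{2d}/n_1$. Hence $E\|\tilde u-E\tilde u\|^2\le Ck^{2d+3/4}/n$. By (6.7), the correction in (4.1) has integrated variance $O(k^{3/4}/n)$. It is uncorrelated with the LSE, and (A) follows.

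For $g\in W$ we have $ED_j=\int u(\xi_j+\eta_j+\eta_jt)Q(t)\,dt$. Therefore $(ED_j)^2\le Ck\int_{I_j}u^2$, and so $\|E\tilde u\|\le C\|u\|$. The blocks have length $O(k^{-1/2})$, so $E\tilde u\to u$ uniformly when $u$ is continuous. By density, $E\tilde u\to u$ in $L_2$ for every $g\in W$. Now
$$E\hat g-P_\lambda g=(P_\lambda-P_\mu)(E\tilde g-g),$$
which has norm $o(k^{-d})$ by (6.7). It is $\lambda$-orthogonal to $g-P_\lambda g$, and (B) follows. □

**PROOF OF THEOREMS 3.3A AND 4.2A.** By the Gauss–Markov theorem, and because $E\hat g\in S$, every linear unbiased estimator satisfies
$$V\ge(\sigma^2/n)\operatorname{tr}M^{-1}(\mu)M(\lambda),\qquad B\ge\|g-P_\lambda g\|^2_\lambda. \tag{6.8}$$
Since $\Gamma>0$, the function $g$ belongs to no $S_k$. Hence the IMSE can tend to zero only if $k\to\infty$. In that case Theorem 3.2, (6.5) and (1.4) give $\mathrm{IMSE}\ge(1-o(1))R_n(v_d,p)$.

Conversely, take for $k$ the integer part of the minimizer in (1.4) with $c=v_d$. It is of order $n^{1/(2d+1)}$. Use the designs of Lemma 6.3 with pattern $\nu^\epsilon$ and $h\propto(fp)^{1/2}$. For odd $d$ we have $\beta(\nu^\epsilon)=0$, and Theorem 3.1 gives for the LSE
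$$V\approx v(\nu^\epsilon)k\sigma^2X(p)/n,\qquad B\approx bk^{-2d}Z(p).$$
For any $d$, Theorem 4.1 and (6.5) give the same relations for (4.1), when $o(n)$ of the $n$ observations are reserved for the correction. Let $\epsilon\to0$ and use (6.6). □

It remains to treat unrestricted knots. As in the theory of quantization (Zador (1982)), the upper bound repeats a nearly optimal configuration, and the lower bound cuts an arbitrary one into pieces. Cutting changes the least squares fit, and no regularity of the knots or design is available. The next lemma shows that there are places where the change is small.

A change of scale in (2.4) gives, for every spline space and finite measure on a half open interval $J$,
$$\{\mu(J)T(S,\mu)\}^{2d}\,\|q-Pq\|^2\ge\kappa_d^{2d}\,b\,|J|^{4d+1}, \tag{6.9}$$
$$\{\mu(J)T(S,\mu)\}^{2d}\,\|q-P_\mu q\|^2\ge\ell_d^{2d}\,b\,|J|^{4d+1}. \tag{6.10}$$

**LEMMA 6.5.** *Given $\eta,K,\epsilon>0$, the following holds for all large $L$. Let $S$ be a spline space on $[0,L]$ and $\mu\ge\eta\,dx$ a measure on $[0,L)$. Let $r=q+\omega-s$, where $s\in S$ and $\omega$ is continuous with $|\omega|\le1/L$. Suppose that*
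$$\rho_1=\mu([0,L))/L,\qquad\rho_2=T(S^0,\mu)/L,\qquad\rho_3=\|r\|^2/L$$
*are all at most $K$. Then*
$$(\rho_1\rho_2)^{2d}\rho_3\ge\kappa_d^{2d}b-\epsilon .$$
*If also $\int rz\,d\mu=0$ for all $z\in S^0$, then $\kappa_d$ may be replaced by $\ell_d$.*

PROOF. For $L\ge1$ we have $\|q-Pq\|\le\|r\|+1$. Also $T(S,\mu)\le L\rho_2+2d/\eta$ by Lemma 6.1(a). The first assertion follows from (6.9).

For the second, fix $\gamma\in(0,1/2)$. Constants below depend only on $d,\eta,K,\gamma$.

*Choice of the cuts.* The bounds just given and Lemma 6.1(c) imply
$$\sum\delta_j^{1/2}\le CL,\qquad\sum\delta_j^{2d+1}\le CL.$$
So the knot intervals with length outside $[\zeta,1/\zeta]$ have total length at most $C(\zeta^{1/2}+\zeta^{2d})L$. Choose $\zeta$ to make this at most $\gamma L/2$, and call the other knot intervals *moderate*.

At least $\zeta\gamma L/2-1$ moderate intervals lie in $[0,\gamma L]$. Divide them into successive groups of $d+1$, discarding any remainder. The convex hulls of the groups are disjoint, and for large $L$ there are at least $L/C$ of them. One such hull $U$ therefore satisfies
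$$|U|+\mu(U)+\int_Ur^2dx\le C. \tag{6.11}$$
Choose $U'\subset[(1-\gamma)L,L]$ in the same way. Let $J$ be the convex hull of $U\cup U'$, so that $|J|\ge(1-2\gamma)L$.

Let $D$ be any of $U,U',J$. Write $z\in S|_D$ as $z_0+z_1$, where $z_0\in(S|_D)^0\subset S^0$ and $z_1$ is a combination of the remaining $B$-splines of $S|_D$. The support of each remaining $B$-spline contains the first or the last knot interval of $D$, and these two intervals are moderate. By (2.1) and the orthogonality assumption,
$$\sup|z_1|\le C\|z\|_{L_2(D)},\qquad\int_Drz\,d\mu=\int_Drz_1\,d\mu. \tag{6.12}$$
If $D=J$, then $z_1$ vanishes outside $U\cup U'$, because each of $U,U'$ has at least $d$ interior knots.

*The residual near the cuts.* Subtract from $q$ and from $s$ the Taylor polynomial of $q$ of degree $d-1$ at the left end of $U$. This gives $r=\phi-z$ on $U$, with $|\phi|\le C$ and $z\in S|_U$. By (6.11), $\|z\|_{L_2(U)}\le C$. Then (6.12) gives
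$$\int_Ur^2d\mu=\int_Ur(\phi-z_1)\,d\mu\le C\Big(\int_Ur^2d\mu\Big)^{1/2}.$$
The same holds on $U'$. Hence $\int_{U\cup U'}|r|\,d\mu\le C$.

*The fit on $J$.* Let $\Pi$ be the projection onto $S|_J$ in $L_2(\mu|_J)$, and put $z=\Pi r$. By (6.12),
$$\eta\|z\|^2_{L_2(J)}\le\int_Jz^2d\mu=\int_Jrz\,d\mu=\int_{U\cup U'}rz_1\,d\mu\le C\|z\|_{L_2(J)} .$$
So $\|\Pi r\|_{L_2(J)}\le C$. Also $\eta\|\Pi\omega\|^2_{L_2(J)}\le\int\omega^2d\mu\le K/L$. Since $q-\Pi q=(I-\Pi)(r-\omega)$, we get
$$\|q-\Pi q\|_{L_2(J)}\le\|r\|+C.$$
Lemma 6.1(a) and (6.1) give $T(S|_J,\mu)\le L\rho_2+2d/\eta$. Now (6.10), applied on $J$, yields
$$\{\rho_1(\rho_2+C/L)\}^{2d}\,(\rho_3^{1/2}+CL^{-1/2})^2\ge\ell_d^{2d}\,b\,(1-2\gamma)^{4d+1}.$$
Take $\gamma$ small and then $L$ large. □

**PROOF OF THEOREMS 3.3B AND 4.2B.** Let $c=\ell_d$ for the LSE and $c=\kappa_d$ for the linear unbiased class.

*Upper bound.* Fix a pair $(S^*,\nu)$ in (2.4). By Carathéodory's theorem we may take $\nu$ finitely supported without changing $M(\nu)$ or $\int Nq\,d\nu$. Fix $p$, and let $h\propto(fp)^{1/2}$.

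Let $S_k$ consist of the functions that are affine copies of members of $S^*$ on each interval $I_j$ of RS($p$), with no continuity imposed at the $\xi_j$. For each atom $t$ of $\nu$, take $n\nu(\{t\})\int_{I_j}h$ observations at $\xi_j+\delta_jt$, rounding up or down so that the total is $n$. If $k\to\infty$ and $k/n\to0$, the relative rounding errors tend to zero uniformly, and the sequence is stable.

Least squares now splits into $k$ separate problems, and so
$$V\approx T(S^*,\nu)\,k\sigma^2X(p)/n .$$
For $g\in C^d$, Taylor's formula on each $I_j$ gives
$$k^{2d}\|g-P_\mu g\|_\lambda^2\to\|q-P_\nu q\|^2Z(p),\qquad k^{2d}\|g-P_\lambda g\|_\lambda^2\to\|q-Pq\|^2Z(p),$$
where the projections on the right are onto $S^*$. Lemma 6.2 extends both limits to $g\in W$ by density.

Use the LSE in the first case. In the second use (4.1), reserving $o(n)$ observations for the correction. With $k$ chosen so that $V\approx2dB$, the IMSE is $\approx R_n(c',p)$, where $c'$ is the corresponding expression in (2.4) evaluated at $(S^*,\nu)$. Taking the infimum over $(S^*,\nu)$ and $p$ proves the upper bound.

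*Lower bound.* Put $a=n^{1/(2d+1)}$. It suffices to consider a sequence of spaces $S$, designs $\mu^{(n)}$ and estimators for which $nV=O(a)$ and $B=O(a^{-2d})$. By (6.2), it is enough to show that
$$\liminf\,(nV/\sigma^2)^{2d}B\ge c^{2d}\,b\,\Gamma^{4d+1}. \tag{6.13}$$

Fix $\eta>0$. Put $\eta'=\eta/\min f$ and $\mu=\mu^{(n)}+\eta'\lambda$, so that $\mu\ge\eta\,dx$. Let $r=g-P_\mu g$ in the least squares case and $r=g-P_\lambda g$ in the other. We claim that
$$\operatorname{tr}M^{-1}(\mu)M(\lambda)\le nV/\sigma^2,\qquad\|r\|_\lambda^2\le B. \tag{6.14}$$
In view of (6.1) and (6.8), only the second inequality for the LSE needs proof. Take a $\lambda$-orthonormal basis, and put $w=\int N(g-P_\lambda g)\,d\mu^{(n)}$. Then $B$ and $\|r\|^2_\lambda$ exceed $\|g-P_\lambda g\|_\lambda^2$ by
$$|M^{-1}(\mu^{(n)})w|^2\qquad\text{and}\qquad|(M(\mu^{(n)})+\eta'I)^{-1}w|^2$$
respectively. The second is no larger than the first, which proves (6.14).

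Fix $K>1$ and $\epsilon>0$, and take $L$ from Lemma 6.5. Divide $[0,1)$ into $m=\lceil a/L\rceil$ equal cells $J_l$, and put $\alpha=mL$, so that $\alpha\approx a$. On $J_l$, let $\underline f$ be the infimum of $f$ and $\bar u$ the mean of $u$, and define the step functions
$$\rho_1=m\mu(J_l),\qquad\rho_2=T((S|_{J_l})^0,\mu)/L,\qquad\rho_4=m\alpha^{2d}\int_{J_l}r^2dx .$$
The spaces $(S|_{J_l})^0$ are subspaces of $S$ with disjoint supports. Hence (6.1) and (6.14) give
$$\int\rho_1\le1+C\eta,\qquad\int\underline f\rho_2\le\frac{nV}{\sigma^2\alpha},\qquad\int\underline f\rho_4\le\alpha^{2d}B. \tag{6.15}$$
The upper limits of the right sides are finite and do not depend on $K$ or $L$.

Consider a cell on which $\bar u\ne0$. Dilate it by the factor $\alpha$ onto $[0,L)$, multiply the measure by $\alpha$, and multiply $r$ by $\alpha^d/\bar u$. The new measure is again at least $\eta\,dx$. The new residual has the form $q+\omega-s$, where $s$ lies in the dilated spline space and, by Taylor's formula,
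$$|\omega|\le\frac{L^dm}{|\bar u|}\int_{J_l}|u-\bar u|. \tag{6.16}$$
The three quantities in Lemma 6.5 are $\rho_1$, $\rho_2$ and $\rho_3=\rho_4/\bar u^2$. In the least squares case, the normal equations for $P_\mu g$ supply the orthogonality assumption.

Let $\Omega$ be the union of the cells on which
$$\rho_1\le K,\qquad\rho_2\le K,\qquad\rho_4\le K^{1/2},\qquad\bar u^2\ge K^{-1/2},\qquad|\omega|\le1/L .$$
On $\Omega$, Lemma 6.5 gives $(\rho_1\rho_2)^{2d}\rho_4\ge(c^{2d}b-\epsilon)\bar u^2$. Hölder's inequality and (6.15) then yield
$$(1+C\eta)^{2d}(nV/\sigma^2)^{2d}B\ge(c^{2d}b-\epsilon)\Big\{\int_\Omega(\underline f^{\,2d+1}\bar u^2)^{1/(4d+1)}\Big\}^{4d+1}. \tag{6.17}$$

Since $\bar u\to u$ in $L_2$, the last integrand converges in $L_1[0,1]$ to the integrand of $\Gamma$. The cells outside $\Omega$ are of three kinds.

(i) Those failing one of the first three conditions have total length $O(K^{-1/2})$ for large $n$, by (6.15).

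(ii) Those failing the fourth contribute $O(K^{-1/(8d+2)})$ to the integral.

(iii) The rest have total length at most $L^{d+1}K^{1/4}\int|u-\bar u|$ by (6.16), and this tends to zero.

In (6.17) let $n\to\infty$, then $K\to\infty$, and then $\epsilon,\eta\to0$. This proves (6.13).

*The constants.* On $[0,1]$, Hölder's inequality gives
$$\Big(\sum\delta_j^{1/2}\Big)^{4d}\sum\delta_j^{2d+1}\ge\Big(\sum\delta_j\Big)^{4d+1}=1.$$
Lemma 6.1(c) therefore shows that $\ell_d\ge\kappa_d\ge c_1(c_2/b)^{1/(2d)}>0$. In particular $\kappa_2\ge2/3$.

Compare the lower bound just proved with Theorems 4.2A and 3.3A, and take the infimum over $p$. This gives $\kappa_d\le v_d$ for all $d$, and $\ell_d\le v_d$ for odd $d$. Since $v_2=\langle(2+\cos\theta)/3\rangle=2/3$, we have $\kappa_2=2/3$.

In the same way, Theorem 3.1 and Lemma 6.3 give $\ell_d\le c(\nu)$ for $\nu=(1-t)\nu_0+t\nu_*$, $0<t<1$, with $c(\nu)$ as in (5.1). By (6.6),
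$$c(\nu)\le\{1-t(1-v_d)\}\,\{1+t^2\psi^2(\tau)/b\}^{1/(2d)},$$
which is less than one for small $t$. Hence $\ell_d<1$. □
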